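# An Iterated Logarithm Criterion for Branch and Bound on the Capacitated Subtree of a Tree Problem with Uniform Random Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the capacitated subtree of a tree problem when the profits and demands of the $n$ nodes are independent and uniform on $[0,1]$ and the capacity is uniform on $[0,n/2]$. Let $\eta(K)$ bound the expected fraction of nodes whose complete subtree has more than $K$ nodes. We first show that if $\eta(K)=o(\sqrt{\ln\ln K/K})$, then the number of fractional variables in the linear programming solution is bounded in probability. Under the same condition, we then prove that best-bound branch and bound generates at most $n^{2+o(1)}$ subproblems with probability tending to one, whichever variables it branches on. This covers uniformly random trees, and it extends to planar precedence graphs in which every node has boundedly many ancestors. Finally, we show that the condition is sharp. There are trees with $\eta(K)=O(\sqrt{\ln\ln K/K})$ on which, with constant probability, every rule for branching on variables needs superpolynomially many subproblems.

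## 1. Introduction

Let $T$ be a rooted tree with $n$ nodes, where node $i$ has a profit $c_i$ and a demand $d_i$. The capacitated subtree of a tree problem (CSTP), also called the tree knapsack problem, asks for a most profitable rooted subtree whose demand is at most a capacity $H$. In a local access telecommunication network, it decides which subscribers one concentrator should serve.

Johnson and Niemi [15] and Cho and Shaw [5] solved CSTP by pseudo-polynomial dynamic programming. Cho and Kim [4] (see also Shaw and Cho [20]) defined a *critical item*, which determines the solution of the linear programming (LP) relaxation, and built a branch-and-bound (B&B) algorithm on it. On their random trees, B&B was much faster than dynamic programming. This raises the question of which trees make B&B efficient on random data.

When the tree is a star, CSTP is the 0-1 knapsack problem, and the answer is known. Lueker [17] proved an expected integrality gap of $O(\ln^2 n/n)$, and Dyer and Frieze [12] treated a fixed number of constraints. Dey, Dubey and Molinaro [8] deduced that B&B is polynomial with good probability, and Borst, Dadush and Mikulincer [3] covered further distributions. The exponents in these results grow with the number of constraints, and CSTP has $n$ constraints. Dey, Molinaro and Xu [9] allow many constraints in two-stage programs with dense random blocks, and obtain a quasi-polynomial bound. None of these results applies to precedence constraints, under which a whole subtree can be fractional in the LP solution.

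In this paper, profits, demands and capacity are independent and uniform, as in the abstract. The relevant feature of the tree turns out to be the fraction $\eta(K)$ of nodes whose complete subtree has more than $K$ nodes.

- If $\eta(K)=o(\sqrt{\ln\ln K/K})$, then with probability tending to one, best-bound B&B generates at most $n^{2+o(1)}$ subproblems under every variable branching rule (Theorem 2).
- There are trees with $\eta(K)=O(\sqrt{\ln\ln K/K})$ on which, with constant probability, every variable branching rule needs $2^{\Omega(\ln^3 n)}$ subproblems. With $\eta(K)=O(\sqrt{\ln K/K})$, the lower bound becomes $2^{\Omega(n^{1/22})}$ (Theorem 3).

Uniformly random trees and the trees generated in [4] have $\eta(K)=O(K^{-1/2})$, so the first result applies to them. We prove it for arbitrary acyclic precedence graphs, with a suitable definition of $\eta$. The second result concerns B&B only. By a theorem of Beier and Vöcking [2], dynamic programming with rounding solves our random instances on every tree in polynomial time with high probability.

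The main step is Theorem 1, which shows that the fractional part of the LP solution typically has bounded size. Its proof compares the cost of separating a piece of $K$ nodes with the fluctuation $\sqrt K$ of the data in that piece. This comparison is the idea of Imry and Ma [13] for spin systems in a random field. It was made rigorous by Aizenman and Wehr [1] and quantified over many scales by Dario, Harel and Peled [6]. Ding, Yang and Zhuang [10] study the analogous jumps of the Ising ground state. Our argument bounds the individual jumps, and uses no lattice structure or degree bound. The lower bound combines a recursion like that of Derrida and Retaux [7] with the parity obstruction of Jeroslow [14].

Section 2 gives the model, and Section 3 describes the LP solution in terms of blocks. Section 4 bounds the size of the critical block. Section 5 proves the upper bound for B&B. Section 6 contains examples and the lower bound, and Section 7 lists what remains open.

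## 2. Problem Formulation

Let $G$ be an acyclic directed graph on a set $V$ of $n$ nodes. We consider

$$
\text{(P)}\qquad \max\Big\{\sum_j c_jx_j \;\Big|\; x_i\ge x_j \text{ for every arc }(i,j),\ \ \sum_j d_jx_j\le H,\ \ x\in\{0,1\}^V\Big\}.
$$

CSTP is the case of a tree directed away from its root. Let $Z_{IP}$ and $Z_{LP}$ be the optimal values of (P) and of its LP relaxation. A node set is *closed* if its indicator vector satisfies the arc constraints. We write $c(Y)=\sum_{i\in Y}c_i$, and likewise for other vectors.

Throughout, all $c_i$ and $d_i$ are uniform on $[0,1]$, $H$ is uniform on $[0,n/2]$, and these variables are independent. Note that $n/2$ is the expected total demand. The graph may be random, independently of the data.

A *B&B tree* is a binary tree of subproblems with root (P). Each internal subproblem is branched by fixing one free variable to 0 and to 1. The LP relaxation of each leaf is infeasible or has value at most $Z_{IP}$. The tree is *best-bound* if every branched subproblem has LP value at least $Z_{IP}$. This holds whenever the algorithm always selects an open subproblem of largest LP value (see [8]).

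**Definition 1.** A *$K$-skeleton* of $G$ is a closed set $S$ such that every connected component of $G-S$, ignoring directions, has at most $K$ nodes. These components are the *pieces* of $S$. Let $\eta_G(K)$ be the smallest value of $|S|/n$. For a family of graphs, put $\eta(K)=\sup_G \mathbb E\,\eta_G(K)$. The family is *admissible* if

$$
\eta(K)=o\Big(\sqrt{\ln\ln K/K}\Big)\quad\text{as }K\to\infty. \tag{2.1}
$$

In a tree, let $T(i)$ be the complete subtree rooted at $i$. The smallest $K$-skeleton is then $\{i : |T(i)|>K\}$.

## 3. Uncapacitated Problem and Blocks

Put $w_i=c_i+d_i$ and $r(B)=c(B)/w(B)$. This ratio orders sets in the same way as $c(B)/d(B)$, but it lies in $[0,1]$. The following decomposition is classical (see Sidney [21], Robertson *et al.* [19] and, for (P), Dose *et al.* [11]).

**Lemma 1.** *There is a unique vector $(r_i)_{i\in V}$ with the following properties.*

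*(i) $r_i\ge r_j$ for every arc $(i,j)$.*

*(ii) On each level set $B$ the common value is $r(B)$, and $\sigma_B(A):=r(B)w(A)-c(A)\ge0$ for every $A\subseteq B$ that is closed in $G[B]$.*

*If $w$ is fixed and each $c_i$ changes by at most $uw_i$, then each $r_i$ changes by at most $u$. Deleting a level set from $G$ leaves the other values unchanged.*

**Proof:** For existence, repeatedly remove the largest closed set of maximum ratio. Properties (i) and (ii) imply

$$
r_i=\min_{Z\not\ni i}\ \max_{Y\ni i}\ r(Y\setminus Z),
$$

where $Y$ and $Z$ range over closed sets. Indeed, $Z=\{j:r_j>r_i\}$ makes every ratio at most $r_i$, and $Y=\{j:r_j\ge r_i\}$ makes every ratio at least $r_i$. This formula gives uniqueness and the bound on changes. The last claim follows from uniqueness. □

We call $r_i$ the *threshold* of $i$, and the level sets *blocks*. Almost surely, distinct nonempty sets have distinct ratios. For such data, (ii) shows that every block is connected, and continuity shows that small perturbations do not change the blocks.

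List the blocks by decreasing threshold. If $H<d(V)$, there is a *critical block* $B_0$ with

$$
d(X)\le H<d(X)+d(B_0),
$$

where $X$ is the union of the earlier blocks. In a tree, the top node of $B_0$ is the critical item of [4].

Put $r=r(B_0)$ and $a=c-rw$, and define the *loss* of a vector $x$ by $\ell(x)=a(X)-a\cdot x$. Summing over blocks gives, for every closed $Y$,

$$
\ell(Y)=\sum_{i\in Y\triangle X}w_i|r_i-r|+\sum_B\sigma_B(Y\cap B)\ \ge 0. \tag{3.1}
$$

Thus $X$ solves the uncapacitated problem with profits $a$. Every LP solution $x$ is a convex combination of the closed sets $\{i:x_i>t\}$, $0\le t<1$, so $\ell(x)\ge0$. Also $(1-r)\,c\cdot x=a\cdot x+r\,d\cdot x$. Hence the LP optimum consists of $X$ and a fraction of $B_0$, and

$$
(1-r)(Z_{LP}-c\cdot x)=\ell(x)+r(H-d\cdot x). \tag{3.2}
$$

Let $N(\Delta)$ be the number of closed sets of loss at most $\Delta$. The next lemma is the counting argument of [8].

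**Lemma 2.** *If every branched subproblem has LP value at least $Z_{LP}-\Delta/(1-r)$, then at most $2nN(\Delta)+1$ subproblems are generated.*

**Proof:** By (3.2), the LP solution of a branched subproblem has loss at most $\Delta$. So does one of the closed sets in its convex decomposition, and that set respects the fixed variables. A given set respects the fixings only along one root-to-leaf path, which contains at most $n$ branched subproblems. □

## 4. Size of the Critical Block

**Theorem 1.** *For every admissible family and every $\varepsilon>0$, there is $K_1$, independent of $n$, such that the expected number of nodes in blocks with more than $K_1$ nodes is at most $\varepsilon n$. In particular, the critical block has more than $K_1$ nodes with probability at most $2\varepsilon$.*

The idea is that slightly lowering the profits in a piece tends to detach its blocks from the rest of the graph. The lowered data are not too unlikely under the original distribution. Hence a definite share of the blocks is detached at every scale.

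**Proof:** *Step 1: a perturbation.* Given $w_i$, the profit $c_i$ is uniform on an interval $[\alpha_i,\alpha_i+l_i]$ with $l_i\le\min(1,w_i)$. So $c_i=\alpha_i+l_ie^{-\xi_i}$, where $\xi_i$ is standard exponential and independent of $w_i$.

To *lower* a set $Q$ by $u\ge0$ means to replace $\xi_i$ by $e^u\xi_i$ for all $i\in Q$, keeping $w$ fixed. These operations commute. During lowering, $c_i$ decreases at the rate

$$
\psi_i=l_i\xi_ie^{-\xi_i}\le\min(1,w_i),
$$

evaluated at the current data.

For $u\le1/4$, the likelihood ratio of $e^u\xi_i$ with respect to $\xi_i$ has second moment $1+(1-e^{-u})^2/(2e^{-u}-1)\le e^{2u^2}$. Let $|Q|\le K$, let $\mathbb E'$ denote expectation after lowering $Q$ by $u\le 1/4$, and let $Y\in[0,b]$ be a function of the data. The Cauchy-Schwarz inequality gives

$$
(\mathbb E'Y)^2\le e^{2Ku^2}\,b\,\mathbb EY, \tag{4.1}
$$

$$
|\mathbb E'Y-\mathbb EY|\le \tfrac b2\sqrt{e^{2Ku^2}-1}\le b\,u\sqrt K\qquad\text{if } u\sqrt K\le\tfrac14. \tag{4.2}
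$$

Let $B_i$ be the block of $i$, and define

$$
q_i(Q)=\frac{w(B_i\cap Q)}{w(B_i)},\qquad e_Q=\sum_{i\in Q}(c_i-w_ir_i),\qquad m_Q=\sum_{i\in Q}\psi_i\big(1-q_i(Q)\big).
$$

While $Q$ is lowered, $e_Q$ is Lipschitz in $u$ by Lemma 1. Almost surely, the blocks are locally constant at almost every $u$. There $r_j$ decreases at the rate $\psi(B_j\cap Q)/w(B_j)$. Multiplying by $w_j$ and summing over $j\in Q$ gives $\sum_{i\in Q}\psi_iq_i(Q)$. Therefore

$$
\frac{d}{du}e_Q=-m_Q. \tag{4.3}
$$

*Step 2: scales.* Put $k_t=2^{t^2}$. Let $S_t$ be the union, over $t'\ge t$, of one smallest $k_{t'}$-skeleton each. Then $S_t$ is a $k_t$-skeleton and $S_{t+1}\subseteq S_t$. By (2.1),

$$
\mathbb E|S_t|/n=o\big(\sqrt{\ln t/k_t}\big). \tag{4.4}
$$

Let $q_i^t=q_i(Q)$ if $i$ lies in the piece $Q$ of $S_t$, and let $q_i^t=0$ if $i\in S_t$. Then $q_i^t$ is nondecreasing in $t$, so

$$
z_t=\frac1n\,\mathbb E\sum_i\psi_i(1-q_i^t)\in[0,1]
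$$

is nonincreasing. We will show that $z_t\to0$ uniformly over the family.

Fix a large $t$, and condition on $G$ for the moment. Put

$$
\delta=\sqrt{\ln t/(2k_{t+1})},\qquad \theta=(\delta\sqrt{k_t})^{1/2}.
$$

Both tend to 0 as $t\to\infty$. Below, $P$ ranges over the pieces of $S_{t+1}$ and $Q$ over the pieces of $S_t$. We write $\mathbb E_{P,u}$ for expectation after lowering $P$ alone by $u\in[0,\delta]$.

*Step 3: lowering detaches a large piece.* The set $V\setminus P$ is closed. Lemma 1(ii) therefore gives $c(B\cap P)\ge r(B)w(B\cap P)$ for every block $B$, so $e_P\ge0$ for all data. Since $e_V=0$ and $r_i\le1$, we also have $\sum_Pe_P=-e_{S_{t+1}}\le|S_{t+1}|$. Integrating (4.3) yields

$$
\int_0^\delta\sum_P\mathbb E_{P,u}\,m_P\,du\le\sum_P\mathbb E\,e_P\le|S_{t+1}|. \tag{4.5}
$$

*Step 4: lowering barely affects a small piece.* Let $Q\subseteq P$. Let $g(u,s)$ be the expectation of $m_Q$ after lowering $P$ by $u$ and $Q$ by a further $s$. By Lemma 1, lowering $P$ by $u$ changes $e_Q$ by at most $2u\,w(Q)$. Since $\mathbb Ew(Q)=|Q|$, (4.3) gives

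$$
\Big|\int_0^v\big(g(u,s)-g(0,s)\big)\,ds\Big|\le4u|Q|.
$$

Take $v=2\theta/\sqrt{k_t}$. By (4.2), $|g(u,s)-g(u,0)|\le|Q|s\sqrt{k_t}$ for $s\le v$ and every $u$. Hence

$$
|\mathbb E_{P,u}\,m_Q-\mathbb E\,m_Q|\le|Q|\big(4\delta/v+v\sqrt{k_t}\big)=4\theta|Q|. \tag{4.6}
$$

*Step 5: the recursion.* Let $Y_P=\sum_{i\in P}\psi_i(q_i^{t+1}-q_i^t)\in[0,|P|]$. We have

$$
Y_P\ge\sum_{Q\subseteq P}m_Q-m_P,\qquad \sum_Q\mathbb E\,m_Q\ge nz_t-|S_t|,\qquad \sum_P\mathbb EY_P=n(z_t-z_{t+1}).
$$

By (4.5) and (4.6), some $u\in[0,\delta]$ satisfies

$$
\sum_P\mathbb E_{P,u}Y_P\ge nz_t-|S_t|-4\theta n-|S_{t+1}|/\delta .
$$

On the other hand, $e^{2k_{t+1}\delta^2}=t$. So (4.1) and Cauchy-Schwarz give

$$
\sum_P\mathbb E_{P,u}Y_P\le\sum_P\sqrt{t\,|P|\,\mathbb EY_P}\le n\sqrt{t(z_t-z_{t+1})}.
$$

Now average over $G$, using concavity of the square root. By (4.4), $\mathbb E|S_{t+1}|/(\delta n)\to0$. Thus, with $y^+=\max(y,0)$,

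$$
z_t-z_{t+1}\ge\frac1t\Big(\big(z_t-o(1)\big)^+\Big)^2,
$$

where $o(1)$ tends to 0 as $t\to\infty$, uniformly over the family. Since $\sum1/t$ diverges, $z_t\to0$ uniformly.

*Step 6: conclusion.* Choose $\psi_*>0$ with $\Pr(\psi_i<\psi_*)\le\varepsilon/3$, and then $t$ with $z_t\le\varepsilon\psi_*/6$. In expectation, at most $2\varepsilon n/3$ nodes have $q_i^t<1/2$. Every other node lies in a block with $w(B)\le4k_t$. If such a block has more than $K_1$ nodes, at least half of them have $w_i\le8k_t/K_1$. For large $K_1$, these blocks contain at most $\varepsilon n/3$ nodes in expectation.

The last claim of the theorem follows because $d(B)\le|B|$ and $H$ has density $2/n$. □

## 5. An Upper Bound for Branch-and-Bound

We now show that most blocks behave like independent knapsack items. For a block $B$, put $W(B)=w(B)$. Its *shape* is the vector

$$
\Big(\frac{w_i}{W(B)},\ \frac{c_i-r(B)w_i}{W(B)}\Big)_{i\in B}.
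$$

The shape and the pair $(r(B),W(B))$ determine the data of $B$.

Fix parameters $K$, $\mu$ and $\kappa$, with $1/\kappa$ an integer. The *box* of $B$ is the half-open square of the grid $\kappa\mathbb Z^2$ that contains $(r(B),W(B))$. The first side of the box is the *cell* of $B$. The lower end of the second side is denoted by $\overline W_B$.

**Definition 2.** A block $B$ is *regular* if the following hold.

- (R1) $|B|\le K$.
- (R2) With the shape of $B$, every point of its box gives profits and demands in $[\mu,1]$.
- (R3) $\sigma_B(A)\ge\kappa W(B)$ for every nonempty proper subset $A$ that is closed in $G[B]$.
- (R4) No node outside $B$ and adjacent to $B$ has its threshold in the cell of $B$.

Nodes outside regular blocks are *irregular*. A regular block has $\overline W_B\ge2\mu$, $\ \mu\le d(B)\le K$ and $1-r(B)\ge\mu/2$.

**Lemma 3.** *For every admissible family and every $\varepsilon_1>0$, there are $K$ and $\mu$ such that, for all sufficiently small $\kappa$ and all $n$, the expected number of irregular nodes is at most $\varepsilon_1n$.*

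**Proof:** Choose $K$ by Theorem 1, and consider only blocks with at most $K$ nodes. Those that contain a profit or demand outside $[2\mu,1-\mu]$ have at most $6K\mu n$ nodes in expectation. Choose $\mu$ to make this small. The other blocks satisfy (R2) for small $\kappa$, because moving within a box changes the data by $O(K\kappa)$.

Next choose $K'$ with $K\eta(K')$ small, and let $S$ be a smallest $K'$-skeleton. The blocks that meet $S$ have at most $K|S|$ nodes. Each remaining block is connected, so it is one of at most $2^{K'}n$ subsets of pieces. It is enough to show that each such set $B$ is a block violating (R3) or (R4) with probability tending to 0 as $\kappa\to0$, uniformly.

For (R3), each $\sigma_B(A)/W(B)$ is almost surely nonzero, and its law depends only on $|A|$ and $|B|$.

For (R4), compute the thresholds in $G-B$. Let $r^+$ be the smallest threshold of a node with an arc into $B$, and $r^-$ the largest threshold of a node with an arc from $B$, when such nodes exist. Both are independent of the data of $B$. By Lemma 1, if $B$ is a block violating (R4), then $r(B)$ is within $\kappa$ of $r^+$ or $r^-$. The law of $r(B)$ is continuous and depends only on $|B|$, which proves the claim. □

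Let $\mathcal F$ record the graph, the partition into blocks, which blocks are regular, the data of the irregular nodes, and the shapes and boxes of the regular blocks.

**Lemma 4.** *Given $\mathcal F$, the pairs $(r(B),W(B))$ of the regular blocks are independent. Each has density proportional to $W^{2|B|-1}$ on its box.*

**Proof:** Move these pairs arbitrarily within their boxes. By (R2), the data stay in $[0,1]$. Property (ii) of Lemma 1 depends only on shapes, and (R4) preserves property (i). So, apart from ties of probability zero, the blocks stay the same. Conditions (R1)-(R4) are also unaffected, for every block. Hence the conditional range of the pairs is the product of the boxes. Finally, the change of variables from $(\text{shape},r,W)$ to the data of $B$ has Jacobian proportional to $W^{2|B|-1}$. □

The next lemma fills the remaining capacity almost exactly. This is the strategy of [12, 17], and a Fourier approach to it appears in [3]. Here we need it for an arbitrary family of subsets. Put $L=\ln n$.

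**Lemma 5.** *Fix $\mu>0$ and $K,M\ge1$. Let $y_b$ be independent random variables with $\mu\le|y_b|\le K$ and densities at most $M$. Let $\mathcal A$ be a family of at least $n$ index sets such that $|y(J)|\le D$ always holds for all $J\in\mathcal A$, where $D=O(L)$. Suppose there are $2q$ further variables, $q$ always positive and $q$ always negative, with $q\mu\ge D+3K\lceil L^{3/4}\rceil$.*

*Call $R$ covered if $R-1/n\le y(J)+y(J')\le R$ for some $J\in\mathcal A$ and some set $J'$ of the further variables. Then the expected measure of the uncovered part of $[0,K]$ is $O(L^{-1/16})$.*

**Proof:** Given the $y_b$, let $g$ be the density of $y(J)+U$, where $J$ is uniform in $\mathcal A$ and $U$ is uniform on $[0,1/n]$. Then $\|g\|_2^2$ is the average of $n^2(1/n-|y(J_1)-y(J_2)|)^+$ over all pairs $J_1,J_2$. For $J_1\ne J_2$, the difference has density at most $M$. Hence $\mathbb E\|g\|_2^2\le1+M$.

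Set aside $k=\lceil L^{3/4}\rceil$ of the positive further variables. Add the sum of a uniformly random subset of them to $y(J)+U$, and let $f$ be the resulting density. It is supported in $[-D,D+Kk+1]$, and

$$
|\hat f(\theta)|^2=|\hat g(\theta)|^2\prod_b\cos^2(\theta y_b/2),
$$

where the product is over these $k$ variables.

By the density bound, $\theta y_b$ is within $\min(|\theta|,1)/(10MK)$ of $2\pi\mathbb Z$ with probability at most $1/2$. So $\mathbb E\cos^2(\theta y_b/2)\le e^{-\gamma\min(\theta^2,1)}$ for a constant $\gamma>0$. For $0\le s\le K$, Plancherel's identity gives

$$
\mathbb E\|f(\cdot-s)-f\|_2^2\le\int_{-1}^1K^2\theta^2e^{-\gamma k\theta^2}d\theta+4e^{-\gamma k}(1+M)=O(k^{-3/2}).
$$

The support has length $O(L)$, so $\mathbb E\|f(\cdot-s)-f\|_1=O(\sqrt{Lk^{-3/2}})=O(L^{-1/16})$.

Let $p_0<p_1<\dots<p_m$ consist of 0, the partial sums of the unused positive variables, and the partial sums of the negative ones. Consecutive gaps lie in $[\mu,K]$. For $R\in[0,K]$, the interval $[R-p_m,R-p_0]$ contains the support of $f$. If $R$ is uncovered, then $f(R-p_j)=0$ for all $j$, and therefore

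$$
1=\int f\le\sum_j\int_0^K|f(R-p_j-s)-f(R-p_j)|\,ds .
$$

Integrate this over the uncovered $R$. Each point lies in at most $K/\mu+1$ of the intervals $[-p_j,K-p_j]$. So the uncovered measure is at most $(K/\mu+1)\int_0^K\|f(\cdot-s)-f\|_1ds$. □

**Theorem 2.** *For every admissible family and every $\varepsilon_0>0$, with probability tending to one as $n\to\infty$, every best-bound B&B tree has at most $n^{2+\varepsilon_0}$ subproblems. Moreover, $n(Z_{LP}-Z_{IP})/\ln^2n$ is bounded in probability.*

**Proof:** *Step 1: parameters.* Fix $0<\varepsilon<1/10$, and take $K_1$ from Theorem 1. The density of $w_i$ at $x$ is at most $x$, so $\mathbb Ew_i^{-3/2}<\infty$. By Lemma 3 and Hölder's inequality, we can choose $K$, $\mu$ and $\kappa\le\varepsilon\mu/(20K)$ so that

$$
\mathbb E\,\#\{\text{irregular nodes}\}\le\varepsilon n,\qquad \mathbb E\sum_{i\text{ irregular}}\frac1{w_i}\le\frac{\varepsilon^3n}{K_1^2}.
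$$

From now on, asymptotic terms may depend on these constants, but on nothing else. For a cell $I$, define

$$
\rho_I=\frac1\kappa\sum_{B\text{ regular},\ r(B)\in I}\frac1{\overline W_B},\qquad b_I=\frac1\kappa\sum_{i\text{ irregular},\ r_i\in I}\frac1{w_i}.
$$

Call $I$ *usable* if $\rho_I\ge\varepsilon n/K_1^2$ and $b_I\le\varepsilon^2\rho_I$. This property is determined by $\mathcal F$.

An unusable cell has $\rho_I\le\varepsilon n/K_1^2+b_I/\varepsilon^2$. A regular block with at most $K_1$ nodes has $|B|\le2K_1^2/\overline W_B$. So such blocks in unusable cells contain at most $4\varepsilon n$ nodes in expectation. In total, at most $6\varepsilon n$ nodes in expectation lie outside the regular blocks of usable cells. Also $\Pr(H\ge d(V))=o(1)$. Hence, with probability at least $1-12\varepsilon-o(1)$, the critical block exists, is regular, and has a usable cell.

Since $\mathbb Ee^{-sw_i}\le s^{-2}$, the event

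$$
\sum_i\exp(-n^{3/4}w_i)\le1 \tag{5.1}
$$

has probability $1-o(1)$.

Now condition on $\mathcal F$, and fix a regular block $B_0$ with a usable cell $I$. Let $r$, $X$ and $\ell$ be as in Section 3. The block $B_0$ is critical when $H=d(X)+R$ with $0\le R<d(B_0)$. Put

$$
\nu=\frac{3(1+\varepsilon)}{\pi^2},\qquad\beta=\frac{\rho_I}{\nu L},\qquad\Delta=\Big(\frac12+2\varepsilon\Big)\frac L\beta .
$$

Since $\rho_I=\Theta(n)$, we have $\beta=\Theta(n/L)$ and $\Delta=\Theta(L^2/n)$. We will prove

$$
(1-r)(Z_{LP}-Z_{IP})\le\Delta\qquad\text{and}\qquad N\big((1+1/L)\Delta\big)\le n^{1+4\varepsilon}. \tag{5.2}
$$

More precisely, we show that the set of $R$ for which (5.1) holds and (5.2) fails has expected measure at most $(\varepsilon+o(1))|B_0|$.

*Step 2: thresholds near $r$.* By Lemma 4, $r$ is uniform on $I$. The sum

$$
\Psi=\sum_{i\text{ irregular},\ r_i\in I}e^{-\beta w_i|r_i-r|}
$$

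has mean at most $2b_I/\beta\le\varepsilon^2L$. So with probability at least $1-\varepsilon-o(1)$, we have $\Psi\le\varepsilon L$, and $r$ is at least $n^{-1/5}$ away from the ends of $I$. Fix such an $r$.

Below, $B$ ranges over the other regular blocks with cell $I$. Put $t_B=\beta\overline W_B(r-r(B))$. These variables are independent. Each is uniform on an interval of length $\kappa\beta\overline W_B$ that contains $[-\sqrt n,\sqrt n]$. For any fixed function $\varphi(t)=O(e^{-|t|/2})$, the sum $\sum_B\varphi(t_B)$ thus has mean $\nu L\int\varphi+o(1)$ and variance $O(L)$. We use the integrals

$$
\int_{\mathbb R}\ln(1+e^{-|t|})\,dt=\int_{\mathbb R}\frac{|t|\,dt}{1+e^{|t|}}=\frac{\pi^2}6,\qquad\int_{\mathbb R}\frac{dt}{1+e^{|t|}}=2\ln2 .
$$

By Chebyshev's inequality, with probability $1-o(1)$,

$$
\sum_B\ln(1+e^{-|t_B|})=\Big(\frac{1+\varepsilon}2+o(1)\Big)L. \tag{5.3}
$$

Likewise, each of $(0,\varepsilon]$ and $[-\varepsilon,0)$ contains at least $q=\lfloor\varepsilon L/4\rfloor$ of the $t_B$.

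Form a random set $J$ by selecting each $B$ with $|t_B|>\varepsilon$ independently with probability $1/(1+e^{|t_B|})$. Let $s_B$ be the sign of $t_B$. Apply the same mean and variance computation jointly to the $t_B$ and the selection. With probability $1-o(1)$,

$$
|J|\le L,\qquad\sum_{B\in J}s_B\overline W_B=o(L),\qquad\sum_{B\in J}|t_B|=\nu L\int_{|t|>\varepsilon}\frac{|t|\,dt}{1+e^{|t|}}+o(L). \tag{5.4}
$$

The middle estimate uses the symmetry between $t$ and $-t$. So, with probability $1-o(1)$ over the $t_B$, the family $\mathcal A$ of sets satisfying (5.4) has selection probability at least $1/2$. With probability $1-o(1)$ as well, each of its members has selection probability

$$
\exp\Big(-\sum_{B\in J}|t_B|-\sum_{|t_B|>\varepsilon}\ln(1+e^{-|t_B|})\Big)\le\exp\Big(-\nu L\Big(\frac{\pi^2}3-2\varepsilon\Big)+o(L)\Big)\le n^{-1-\varepsilon/4}.
$$

Therefore $|\mathcal A|\ge n$.

*Step 3: a good feasible solution.* Condition on thresholds $r(B)$ with all these properties, and put $y_B=s_Bd(B)=s_B(1-r(B))W(B)$. This is the change in demand when $B$ is *flipped*, that is, added to $X$ if it is outside and removed if it is inside.

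By Lemma 4, the $y_B$ are independent, with densities bounded by a constant. Also $|y_B-(1-r)s_B\overline W_B|\le3K\kappa$. So (5.4) gives $|y(J)|\le\varepsilon\mu L/5$ for all $J\in\mathcal A$. Lemma 5 now applies, with $2q$ blocks having $|t_B|\le\varepsilon$ as the further variables. For all $R$ outside a set of expected measure $o(1)$, it gives flips that turn $X$ into a set $Y$ with $H-1/n\le d(Y)\le H$.

The set $Y$ is closed by (R4). Indeed, the outside predecessors of a flipped block have thresholds above $I$, so they remain in $Y$. Its outside successors have thresholds below $I$, so they remain outside $Y$.

Since $W(B)\le(1+\varepsilon)\overline W_B$, (3.1) and (5.4) give

$$
\beta\ell(Y)\le(1+\varepsilon)\Big(\frac{1+\varepsilon}2+\frac{\varepsilon^2}2+o(1)\Big)L .
$$

Thus $\ell(Y)+1/n\le\Delta$, and (3.2) proves the first part of (5.2).

*Step 4: counting.* Let $\Delta'=(1+1/L)\Delta$. By (R3) and (3.1), a closed set that splits a regular block has loss at least $2\kappa\mu>\Delta'$. So a closed set of loss at most $\Delta'$ differs from $X$ by whole regular blocks with cell $I$, irregular nodes with threshold in $I$, and nodes with threshold outside $I$.

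Each such set $Y$ has $e^{\beta(\Delta'-\ell(Y))}\ge1$. Summing over all possible differences and using (3.1), we obtain

$$
N(\Delta')\le e^{\beta\Delta'}\cdot2\cdot\prod_B(1+e^{-|t_B|})\cdot e^{\Psi}\cdot\exp\Big(\sum_{r_i\notin I}e^{-\beta w_in^{-1/5}}\Big),
$$

where the factor 2 accounts for $B_0$. Under (5.1), the last factor is at most $e$. By (5.3), the logarithm of the right side is at most $(1+\frac72\varepsilon+o(1))L$. This proves the second part of (5.2).

Finally, sum the exceptional measures over $B_0$ and multiply by the density $2/n$ of $H$. Together with Step 1, this shows that (5.2) holds with probability at least $1-14\varepsilon-o(1)$. In that case Lemma 2 bounds every best-bound tree by $2n^{2+4\varepsilon}+1$, and $Z_{LP}-Z_{IP}\le2\Delta/\mu=O(L^2/n)$. Since $\varepsilon$ is arbitrary, both claims follow. □

Depth-first search achieves the same bound if it is restarted with a cutoff. In round $j=0,1,\dots$, put $\Gamma_j=(1+1/L)^j/n$ and discard every subproblem with LP value below $Z_{LP}-\Gamma_j$. Stop after the first round that finds a solution of value at least $Z_{LP}-\Gamma_j$.

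**Corollary 1.** *On an admissible family, this procedure solves (P) with at most $n^{2+o(1)}$ subproblems, with probability tending to one, for every search order and variable branching rule.*

**Proof:** The last round is the first with $\Gamma_j\ge Z_{LP}-Z_{IP}$, and it finds an optimum. There are $O(L^2)$ rounds. Under (5.2), each has $(1-r)\Gamma_j\le(1+1/L)\Delta$, so Lemma 2 applies. □

## 6. Examples and a Lower Bound

The following families have $\eta(K)=O(K^{-1/2})$, and so are admissible.

*Uniformly random rooted labelled trees.* By Cayley's and Stirling's formulas, the expected number of nodes with $|T(i)|=k<n$ is

$$
\binom nk\frac{k^{k-1}(n-k)^{n-k}}{n^{n-1}}=O\big(n^{3/2}k^{-3/2}(n-k)^{-1/2}\big).
$$

Summing over $k>K$ gives $O(n/\sqrt K)$.

*Shallow trees.* Suppose a tree has depth $h$ and a fraction $\phi$ of non-leaf nodes. Since $\sum_i|T(i)|\le(h+1)n$,

$$
\eta_T(K)\le\min\{\phi,(h+1)/K\}\le\sqrt{\phi(h+1)/K}.
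$$

This covers all trees of bounded depth.

*The trees of Cho and Kim.* In [4], nodes receive a random number of children in breadth-first order until there are $n$ nodes. Take this number to be uniform on $\{0,\dots,\lfloor\log_2n\rfloor\}$. With probability tending to one, the first $t$ draws sum to at least $2t$ for every $t$, and the first $O(n/\ln n)$ draws sum to at least $n$. On this event $h=O(\ln n)$ and $\phi=O(1/\ln n)$, so the previous bound applies.

*Planar graphs with boundedly many ancestors per node.* Lipton and Tarjan [16] showed that removing $O(n/\sqrt K)$ suitable nodes from a planar graph leaves components with at most $K$ nodes. Adding the ancestors of the removed nodes gives a $K$-skeleton.

We now show that $o(\cdot)$ in (2.1) cannot be replaced by $O(\cdot)$.

**Theorem 3.** *There are two infinite families of trees with the following properties. For large $n$, with probability at least $1/200$, every B&B tree has at least the stated number of leaves.*

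*(a) $\eta(K)=O(\sqrt{\ln\ln K/K})$, and the number is $2^{\Omega(\ln^3n)}$.*

*(b) $\eta(K)=O(\sqrt{\ln K/K})$, and the number is $2^{\Omega(n^{1/22})}$.*

The trees consist of $m$ large branches. Each behaves like one indivisible item, and all have nearly the same demand and ratio.

**Proof:** *Step 1: construction.* Let $h\to\infty$, and put

$$
\text{(a)}\ \ \omega_k^2=10^9\ln(k+10),\ \ m=h^6;\qquad\qquad\text{(b)}\ \ \omega_k^2=10^9(k+10),\ \ m=\lfloor2^{h/10}\rfloor .
$$

Let $N_k=2^kN_0$ and $v_k=\omega_k\sqrt{N_k}$. The integer constant $N_0$ is chosen so large that $\sum_k\omega_k/\sqrt{N_k}\le1/24$. Note that $v_{k+1}\le\frac32v_k$, so $\omega_k/\sqrt{N_k}$ decreases geometrically.

A *branch* of level $k$ begins with a path of $l_k$ nodes, called its *stem*. Below the last node of the stem hang $N_0$ leaves if $k=0$, and two branches of level $k-1$ otherwise. The tree consists of a root with $m$ branches of level $h$ below it.

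Put $a^\lambda=c-\lambda d$. For a branch $U$, let $f_U(\lambda)$ be the largest $a^\lambda$-value of a rooted subtree of $U$ that contains the whole stem. Let $g_U(\lambda)\ge0$ be the largest value of a proper, possibly empty, initial part of the stem. The unrestricted optimum in $U$ is $\max(f_U,g_U)$.

For $k<h$, choose $l_k$ as large as possible subject to $\mathbb Ef_U(2)\ge v_k$. Choose $l_h$ as large as possible subject to $\mathbb Ef_U(2)\ge0$. At $\lambda=2$ each stem node has mean value $-1/2$, so $\mathbb Ef_U(2)$ exceeds its target by less than $1/2$.

We need two tail bounds. Hoeffding's lemma gives $\mathbb E\exp((c_i-\frac32d_i)/4)\le1$, so the maximal inequality for supermartingales yields

$$
\Pr\big(g_U(3/2)\ge x\big)\le e^{-x/4}. \tag{6.1}
$$

Changing the data of one node changes $f_U(2)$ by at most 3. If $|U|\le2N_k$, the bounded differences inequality (see McDiarmid [18]) gives, for either sign,

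$$
\Pr\big(\pm(f_U(2)-\mathbb Ef_U(2))\ge x\big)\le e^{-x^2/(9N_k)}. \tag{6.2}
$$

We check by induction that $l_k\ge1$ and that a branch of level $k$ has at most $2N_k$ nodes. Since $\mathbb E(c_i-2d_i)^+=1/12$, we have $1\le l_0\le N_0/6$. At a level $k<h$, (6.1) and (6.2) give

$$
v_k\le\mathbb E\max\big(f_U(2),g_U(2)\big)\le v_k+\tfrac12+6\sqrt{N_k}+4\le2v_k .
$$

Hence $1\le l_{k+1}\le8v_k$. The size of a branch of level $k$ is $N_k(1+\sum_{j\le k}l_j/N_j)\le2N_k$, as required. In particular, $n=\Theta(m2^h)$.

Next we bound $\eta$. Given a large $K<n$, let $k$ be the highest level whose branches have at most $K$ nodes. The root and the stems above level $k$ form a $K$-skeleton. If $k=h$, it is a single node. Otherwise $N_k\le K<4N_k$, and

$$
\eta_T(K)\le\frac1n+\sum_{j>k}\frac{l_j}{N_j}=O\big(\omega_k/\sqrt K\big).
$$

Since $k\le\log_2K$, this gives the stated bounds on $\eta$.

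*Step 2: the branches have nearly equal demand.* Put $\delta=\omega_h/(8\sqrt{N_h})$, and consider $\lambda\in[2-\delta,2+\delta]$. Call a branch of level $k<h$ *weak* if $f_U(\lambda)\le g_U(\lambda)$ for some such $\lambda$.

In this range, $f_U$ differs from $f_U(2)$ by at most $2\delta N_k\le v_k/4$. So a weak branch has $f_U(2)\le v_k/2$ or $g_U(3/2)\ge v_k/4$. By (6.1) and (6.2), a branch is weak with probability at most $p_k=2e^{-\omega_k^2/36}$. Note that $\sum_kp_k\le1/48$.

From now on, $U$ has level $h$. Let $D_U(\lambda)$ be the demand of the largest subtree attaining $f_U(\lambda)$, so that $f_U'=-D_U$ almost everywhere. Define $\widetilde D_U(\lambda)$ in the same way, but with all stems above level $h_1=\lfloor h/8\rfloor$ forced into the subtree. Put

$$
\overline D=\mathbb E\widetilde D_U(2),\qquad\zeta_U=\max_{|\lambda-2|\le\delta}|D_U(\lambda)-\overline D| .
$$

A leaf with $c_i>2d_i$ is counted in $\widetilde D_U(2)$ unless it lies in a weak branch, and $\mathbb E[d_i\mathbf 1\{c_i>2d_i\}]=1/24$. Thus

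$$
N_h/48\le\overline D\le|U|/2 .
$$

We bound $\mathbb E\zeta_U$ in three parts.

First, the subtrees defining $D_U$ and $\widetilde D_U$ agree outside the weak branches of levels above $h_1$. These branches have expected total size at most $2N_h\sum_{k>h_1}p_k$.

Second, consider a branch of level $h_1$, with $s\le2N_{h_1}$ nodes. Its optimal subtree is determined by the signs of the values

$$
C_i(\lambda)=a_i^\lambda+\sum_{j\text{ child of }i}C_j(\lambda)^+
$$

(see [4, Algorithm 1]). A sign can change in our range only if $|C_i(2)|\le\delta s$. Each $C_i(2)$ has density at most 1, so the subtree changes with probability at most $2\delta s^2$. The expected variation of $\widetilde D_U$ is therefore at most $2^{h-h_1}\cdot2\delta s^3=O(2^{-h/5}N_h)$.

Third, $\widetilde D_U(2)$ is a sum of independent terms, one for each forced node and one for each branch of level $h_1$. Its standard deviation is at most $\sqrt{2N_hs}=O(2^{-h/5}N_h)$.

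Hence $m\,\mathbb E\zeta_U=o(N_h)$ in both cases (a) and (b). With probability $1-o(1)$, we have

$$
\sum_U\zeta_U=o(N_h),\qquad\sum_Ug_U(3/2)=o(\delta N_h),\qquad\max_U|f_U(2)|\le\delta N_h/400. \tag{6.3}
$$

The first two statements follow from Markov's inequality. By (6.2), the third fails with probability at most $2m\exp(-\omega_h^2/10^8)=o(1)$.

Fix data satisfying (6.3). Then $D_U\ge N_h/96$ throughout the range, so each $f_U$ has a zero $\lambda_U$ with $|\lambda_U-2|\le\delta/2$. Number the branches so that $\lambda_1\ge\dots\ge\lambda_m$.

*Step 3: the integrality gap.* Let $q=\lfloor\sqrt m/200\rfloor$. Over $q\le i\le m-q-1$, the differences $\lambda_{i-q+1}-\lambda_{i+q+1}$ sum to at most $2q\delta$. So at least $m/2$ indices $i$ have a difference of at most $8q\delta/m$. Suppose that, for one of them,

$$
(i+\tfrac14)\overline D\le H\le(i+\tfrac34)\overline D .
$$

These intervals lie in $[0,n/2]$, and their total probability is at least $m\overline D/(2n)\ge1/193$. Put $\lambda=\lambda_{i+1}$ and $\Phi=\sum_Uf_U(\lambda)^+$.

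Let $Y$ be feasible, and put $Y_U=Y\cap U$. Suppose first that $Y_U$ contains the stem. For $\lambda'=\lambda\pm\delta/2$,

$$
a^\lambda(Y_U)\le f_U(\lambda')+(\lambda'-\lambda)d(Y_U)\le f_U(\lambda)+(\lambda'-\lambda)\big(d(Y_U)-\overline D\big)+\tfrac\delta2\zeta_U .
$$

Choose the sign that makes the middle term equal to $-\frac\delta2|d(Y_U)-\overline D|$. If instead $Y_U$ does not contain the stem, then $a^\lambda(Y_U)\le g_U(3/2)$ and $d(Y_U)\le l_h$. Here $ml_h=o(N_h)$.

Let $j$ be the number of branches $U$ whose stem lies in $Y$. Summing over $U$ and using (6.3), we get

$$
a^\lambda(Y)\le\Phi-\tfrac\delta2|d(Y)-j\overline D|+o(\delta N_h).
$$

We also have $c(Y)=a^\lambda(Y)+\lambda H-\lambda(H-d(Y))$, with $\lambda\ge\delta/2$ and $|H-j\overline D|\ge\overline D/4$. Therefore

$$
Z_{IP}\le\Phi+\lambda H-\delta\overline D/8+o(\delta N_h). \tag{6.4}
$$

*Step 4: counting leaves.* Consider the $2q+1$ branches numbered $i-q+1,\dots,i+q+1$. For a subset $J$ of them, let $Y_J$ consist of the root and the subtrees defining $D_U(\lambda)$ in the first $i-q$ branches and in the branches of $J$. Since $|f_U(\lambda)|\le2N_h|\lambda_U-\lambda|$,

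$$
a^\lambda(Y_J)\ge\Phi-(2q+1)\frac{8q\delta}m\,2N_h-3\ge\Phi-\delta\overline D/16-3 .
$$

By (6.3), $d(Y_J)<H$ if $|J|\le q$, and $d(Y_J)>H$ if $|J|\ge q+1$.

Suppose a leaf of a B&B tree is consistent with one set of each kind. A convex combination of the two has demand exactly $H$, so it is feasible for the LP of that leaf. Its profit is at least $\Phi+\lambda H-\delta\overline D/16-3$. By (6.4) this exceeds $Z_{IP}$, which is a contradiction.

On the sets $Y_J$, each variable is either constant or indicates whether one branch belongs to $J$. So the sets $J$ consistent with a leaf form a subcube of $\{0,1\}^{2q+1}$. A subcube containing sets of only one kind fixes at least $q+1$ coordinates. Hence there are at least $2^{q+1}\ge2^{\sqrt m/200}$ leaves. Finally, $\sqrt m=\Theta(\ln^3n)$ in case (a), and $\sqrt m=\Theta(n^{1/22})$ in case (b). □

## 7. Conclusions

For uniform random profits, demands and capacity, we have found how fast the fraction of large subtrees must decay to guarantee that B&B is polynomial. Below the order $\sqrt{\ln\ln K/K}$, the critical block has bounded size in probability, and $n^{2+o(1)}$ subproblems suffice. At that order, there are trees that defeat every variable branching rule with constant probability. The criterion is sharp as a condition on $\eta$, but it does not classify individual trees.

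Three questions remain open. Our upper bound holds for most capacities, and it would be useful to know when it holds for each fixed capacity. Corollary 1 uses restarts, so the plain depth-first order of [4] is not covered. Finally, we have treated one concentrator, whereas network design involves several interacting capacity constraints.

## References

[1] Aizenman, M. and J. Wehr, "Rounding Effects of Quenched Randomness on First-Order Phase Transitions," *Communications in Mathematical Physics*, vol. 130 (1990), pp. 489-528.

[2] Beier, R. and B. Vöcking, "Typical Properties of Winners and Losers in Discrete Optimization," *SIAM J. on Computing*, vol. 35 (2006), pp. 855-881.

[3] Borst, S., D. Dadush, and D. Mikulincer, "Integrality Gaps for Random Integer Programs via Discrepancy," *Proc. SODA*, 2023; arXiv:2203.11863.

[4] Cho, G. and S.-L. Kim, "A Branch and Bound Algorithm for Solving a Capacitated Subtree of a Tree Problem in Local Access Telecommunication Networks," *J. of the Korean OR/MS Society*, vol. 22, no. 3 (1997).

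[5] Cho, G. and D.X. Shaw, "A Depth-First Dynamic Programming Algorithm for the Tree Knapsack Problem," *INFORMS J. on Computing*, vol. 9 (1997), pp. 431-438.

[6] Dario, P., M. Harel, and R. Peled, "Quantitative Disorder Effects in Low-Dimensional Spin Systems," arXiv:2101.01711.

[7] Derrida, B. and M. Retaux, "The Depinning Transition in Presence of Disorder: A Toy Model," *J. of Statistical Physics*, vol. 156 (2014), pp. 268-290.

[8] Dey, S.S., Y. Dubey, and M. Molinaro, "Branch-and-Bound Solves Random Binary IPs in Polytime," *Proc. SODA*, 2021; arXiv:2007.15192.

[9] Dey, S.S., M. Molinaro, and J. Xu, "Probabilistic Analysis of Dual Decomposition on Random Two-Stage Stochastic Binary Packing Programs," arXiv:2604.23383, 2026.

[10] Ding, J., P. Yang, and Z. Zhuang, "Dynamical Random Field Ising Model at Zero Temperature," arXiv:2410.20457, 2024.

[11] Dose, V., F. Furini, and M. Locatelli, "Optimal Macroitem Sequences in the Precedence Constrained Knapsack Problem," Optimization Online, 2026.

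[12] Dyer, M.E. and A.M. Frieze, "Probabilistic Analysis of the Multidimensional Knapsack Problem," *Mathematics of Operations Research*, vol. 14 (1989), pp. 162-176.

[13] Imry, Y. and S.-K. Ma, "Random-Field Instability of the Ordered State of Continuous Symmetry," *Physical Review Letters*, vol. 35 (1975), pp. 1399-1401.

[14] Jeroslow, R.G., "Trivial Integer Programs Unsolvable by Branch-and-Bound," *Mathematical Programming*, vol. 6 (1974), pp. 105-109.

[15] Johnson, D.S. and K.A. Niemi, "On Knapsacks, Partitions, and a New Dynamic Programming Technique for Trees," *Mathematics of Operations Research*, vol. 8 (1983), pp. 1-14.

[16] Lipton, R.J. and R.E. Tarjan, "Applications of a Planar Separator Theorem," *SIAM J. on Computing*, vol. 9 (1980), pp. 615-627.

[17] Lueker, G.S., "On the Average Difference between the Solutions to Linear and Integer Knapsack Problems," *Applied Probability-Computer Science: The Interface*, vol. 1, Birkhäuser, 1982, pp. 489-504.

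[18] McDiarmid, C., "On the Method of Bounded Differences," *Surveys in Combinatorics*, Cambridge University Press, 1989, pp. 148-188.

[19] Robertson, T., F.T. Wright, and R.L. Dykstra, *Order Restricted Statistical Inference*, John Wiley and Sons, 1988.

[20] Shaw, D.X. and G. Cho, "The Critical-Item, Upper Bounds, and a Branch-and-Bound Algorithm for the Tree Knapsack Problem," *Networks*, vol. 31 (1998), pp. 205-216.

[21] Sidney, J.B., "Decomposition Algorithms for Single-Machine Sequencing with Precedence Relations and Deferral Costs," *Operations Research*, vol. 23 (1975), pp. 283-298.
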